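# A Stone–Weierstrass Theorem for Convex Sunny Generalized Nonexpansive Retracts of $L^p$ and a Lower Bound for Monotone Hybrid Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aibinu's monotone hybrid algorithm encloses the solution set in closed convex sets, which must also be sunny generalized nonexpansive retracts. In this paper, such *convex retracts* are studied in $L^p[0,1]$ and $\ell^p$, for $1<p<\infty$ and $p\ne2$, with no assumption of interior points. The smallest convex retract containing a countable set $S$ is shown to contain a ball about the origin if and only if, outside a null set, the functions of $S$ obey no common homogeneous linear inequality at two points. The radius is then at least $\kappa^{-2}\sup_{f\in S}\|f\|$, with an explicit constant $\kappa=\kappa(p)$, and this bound is best possible in $\ell^p$. Three functions can force a ball, and two cannot. Consequently, for a Baire typical compact convex solution set in $L^p[0,1]$, an algorithm that retracts its starting point onto convex retracts containing the solutions never moves from a starting point of small norm.

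*Keywords:* Generalized nonexpansive, Retraction, Duality mapping, Stone–Weierstrass theorem, Hybrid algorithm.

*2020 MSC:* 47H09, 47J25, 46E30, 46B20.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A nonempty closed set $C\subset E$ admits a sunny generalized nonexpansive retraction $R_C$ exactly when $JC$ is convex [2, 3]. If $C$ is convex as well, it will be called a *convex retract*. In a Hilbert space, every nonempty closed convex set is a convex retract and $R_C$ is the metric projection.

In 2003, Nakajo and Takahashi [4] approximated fixed points in a Hilbert space by projecting the starting point onto convex sets that contain them. Qin and Su [5] made these sets nested. The extensions to Banach spaces take two forms. One uses convex sets and the generalized projection (see, e.g., [6]). The other uses sets with convex images under $J$ and the retraction $R_C$ (see, e.g., [7, 8]). Aibinu [1] combined the two forms in the algorithm
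$$\begin{cases}x_1=x\in K,\quad K_0=Q_0=K,\\ u_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JT_nR_K(J_{r_n}x_n)\big),\\ K_n=\{y\in K_{n-1}\cap Q_{n-1}:\varphi(y,u_n)\le\varphi(y,x_n)\},\\ Q_n=\{y\in K_{n-1}\cap Q_{n-1}:\langle x_n-y,Jx-Jx_n\rangle\ge0\},\\ x_{n+1}=R_{K_n\cap Q_n}x.\end{cases}\tag{1.1}$$
Here $J_r$ is the resolvent of a maximal monotone operator $A$, the $T_n$ are relaxations of a mapping $T$, and a point of $F=F(T)\cap A^{-1}(0)$ is sought.

In [1, Theorem 3.2], the set $K$ is assumed to be a convex retract, and the proof treats each convex set $K_n\cap Q_n$ as one. However, duality mappings need not preserve convexity, even for half-spaces [9]. One may still hope to keep the form
$$x_{n+1}=R_{C_n}x,\qquad F\subset C_n,\qquad C_n\text{ a convex retract},\tag{1.2}$$
by choosing better sets, which might be curved, lower dimensional or compact. How well this can work depends on the smallest convex retract containing $F$.

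The closest earlier results concern subspaces and cones. By a theorem of Calvert [10], a closed subspace is a convex retract exactly when it is the range of a contractive linear projection. Ando [11] and Bernau and Lacey [12] described these ranges in $L^p$. Honda, Takahashi and Yao [13] showed that a closed convex cone which is a nonexpansive retract is a convex retract. These results give no lower bound on the size of a bounded convex retract.

The goal of this study is to obtain such bounds in $L^p$, for $1<p<\infty$ and $p\neq2$. With $1/p+1/q=1$, put
$$\kappa=2^{2/m}\,\frac{m-1}{m-2},\qquad m=\max\{p,q\}.\tag{1.3}$$
Theorem 3.2 shows that if a convex retract contains $z$ and $h$, and the truncation $z1_{\{zh\ge0\}}$ is nonzero, then it contains a positive multiple of this truncation of norm at least $\|z\|/\kappa$. This leads to the main result, Theorem 3.5, which is a two-point criterion for a countable set to force a ball about the origin into every convex retract containing it. Theorem 3.6 shows that $\kappa$ is optimal, and Corollary 3.10 gives the resulting lower bound for (1.2).

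The main result is modelled on the lattice approximation theorem of Kakutani and Stone [14, 15]. The idea of deriving lattice operations from the duality mapping comes from the linear theory [11, 12]. The passage from pairs to finite sets by a majority operation is that of Baker and Pixley [16].

## 2. Preliminaries

For $E$ as above, $J$ is a norm-preserving homeomorphism of $E$ onto $E^*$. It commutes with multiplication by real scalars, and $J^{-1}$ is the duality mapping of $E^*$.

**Definition 2.1. Retraction:** A retraction $R$ of $E$ onto $C$ is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in E$ and $t\ge0$. It is *generalized nonexpansive* if $\varphi(Rx,y)\le\varphi(x,y)$ for all $x\in E$ and $y\in C$.

This is the definition of [2]. In [1], the defining inequality is printed with the arguments of $\varphi$ reversed, but the retractions are used through [1, Lemmas 2.5 and 2.7], which are the following facts.

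**Lemma 2.2** ([2, 3]). *A nonempty closed set $C\subset E$ admits a sunny generalized nonexpansive retraction $R_C$ if and only if $JC$ is convex. This retraction is characterized by*
$$\langle x-R_Cx,JR_Cx-Jy\rangle\ge0\qquad(x\in E,\ y\in C).$$

Thus $C$ is a convex retract of $E$ if and only if $JC$ is a convex retract of $E^*$.

**Definition 2.3. Hull:** For a nonempty set $S\subset E$, let $S_\infty$ be the smallest set that contains $S$ and is stable under
$$(x,y)\mapsto\tfrac12(x+y),\qquad (x,y)\mapsto J^{-1}\big(\tfrac12(Jx+Jy)\big).\tag{2.1}$$
Its closure is denoted by $\operatorname{ret}S$. Both operations are continuous, so $\operatorname{ret}S$ is the smallest convex retract containing $S$. For a convex set $C$, put $\operatorname{cone}C=\{\lambda x:\lambda\ge0,\ x\in C\}$.

From now on, $1<p<\infty$, $p\ne2$, $\mu$ is a finite nonzero measure, and $L^p$ is the real space $L^p(\mu)$. Inequalities between its elements hold almost everywhere. Write $M(a)=|a|^{p-1}\operatorname{sgn}a$, and apply $M$ to functions pointwise. Then $\|Mx\|_q=\|x\|^{p-1}$ and
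$$Jx=\|x\|^{2-p}Mx,\qquad J(1_Bx)=\Big(\frac{\|1_Bx\|}{\|x\|}\Big)^{2-p}1_BJx,\tag{2.2}$$
for $x\neq0$ and $1_Bx\ne0$, respectively. In particular, $J$ preserves pointwise signs.

**Lemma 2.4** ([10, 11]). *If $Y$ is a nonzero closed subspace of $L^p(\mu)$ and $JY$ is a linear subspace, then $Y$ is the range of a contractive linear projection. Such a range is linearly isometric to $L^p(\nu)$ for some finite measure $\nu$.*

**Definition 2.5. Signs:** A *sign function* is a measurable function $\sigma$ with values $\pm1$. A set $C\subset L^p$ *realizes* $\sigma$ if, for each $\varepsilon>0$, some $h\in C$ satisfies $\mu\{\sigma h\le0\}<\varepsilon$.

In statements involving point values, $\mu$ is a finite Borel measure on $[0,1]$. This covers $L^p[0,1]$ and, after rescaling coordinates, $\ell^p$. The members of a countable set are then given fixed real-valued Borel representatives.

**Definition 2.6. Separation:** A countable set $S\subset L^p$ is *separating* if there is a Borel set $\Omega$ of full measure such that, for all distinct $s,t\in\Omega$, the condition
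$$af(s)+bf(t)\ge0\quad\text{for all }f\in S\tag{2.3}$$
forces $a=b=0$. Equivalently, the vectors $(f(s),f(t))$, $f\in S$, generate $\mathbb R^2$ as a convex cone.

**Lemma 2.7.** *Compute the operations (2.1) pointwise, using (2.2). Then each inequality (2.3) that holds on $S$ holds on $S_\infty$.*

*Proof.* The first operation clearly preserves the inequality. The second has the form $c_0M^{-1}(c_1Mx+c_2My)$ with $c_i\ge0$. Since $M$ is odd, increasing and multiplicative, $af(s)+bf(t)\ge0$ is equivalent to $M(a)Mf(s)+M(b)Mf(t)\ge0$. This condition is linear in $Mf$. □

## 3. Main Results

For $p>2$, put $\theta=(p-2)/(p-1)$, so that $\kappa=2^{2/p}/\theta$.

**Lemma 3.1.** *Let $p>2$, let $C\subset L^p$ be a convex retract, and let $x,y\in C$ be not both zero. For $\tau>0$, put*
$$w=M^{-1}(My+\tau Mx),\qquad c=\frac{\|w\|^{p-2}}{\|y\|^{p-2}+\tau\|x\|^{p-2}}.$$
*Then $cw\in C$. If $\|y\|^2<\theta\langle y,Jx\rangle$, then $c>1$ for all sufficiently small $\tau$.*

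*Proof.* By (2.2),
$$J(cw)=\frac{\|y\|^{p-2}Jy+\tau\|x\|^{p-2}Jx}{\|y\|^{p-2}+\tau\|x\|^{p-2}}\in JC.$$
Under the additional hypothesis, $y\ne0$, and Hölder's inequality gives
$$\|w\|^{p-1}\ge\frac{\langle y,Mw\rangle}{\|y\|}=\|y\|^{p-1}\Big(1+\tau\|x\|^{p-2}\frac{\langle y,Jx\rangle}{\|y\|^p}\Big).$$
Raising to the power $\theta$ yields
$$\|w\|^{p-2}\ge\|y\|^{p-2}+\tau\|x\|^{p-2}\,\frac{\theta\langle y,Jx\rangle}{\|y\|^2}+O(\tau^2).$$
For small $\tau$, this exceeds the denominator of $c$. □

**Theorem 3.2.** *Let $C$ be a convex retract of $L^p$, $p\neq2$. Let $z,h\in C$, and put $u=z1_{\{zh\ge0\}}$.*

(i) *If $p>2$, or if $u=0$, then $u\in C$.*

(ii) *If $u\ne0$, then $C$ contains a positive multiple of $u$ of norm at least $\|z\|/\kappa$.*

*Proof.* Assume that $h\ne0$, since otherwise $u=z$. In Steps 1–3, let $p>2$.

**Step 1**: To construct a feasible direction for a nearest point problem. Fix $k>0$ and put
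$$B=\{zh<0,\ |z|\le k|h|\},\qquad z_k=1_{B^c}z,\qquad D=\{v\in C:vh\ge0\text{ on }B\}.$$
The set $D$ is closed and convex, and it contains $h$. Let $x$ be its point nearest to $z_k$ in norm. Then
$$\int M(x-z_k)(v-x)\,d\mu\ge0\qquad(v\in D).\tag{3.1}$$
For $0<\delta<1$, define
$$y_\delta=(1-\delta)x+\delta z\in C,\qquad w_\delta=M^{-1}\big(My_\delta+(k\delta)^{p-1}Mh\big),$$
and put $g=M^{-1}(Mz+k^{p-1}Mh)$. On $B\cap\{h>0\}$, one has $y_\delta\ge\delta z\ge-k\delta h$, so $w_\delta\ge0$. The case $h<0$ is symmetric. Hence $w_\delta h\ge0$ on $B$.

It is claimed that $c_\delta w_\delta\in D$ for small $\delta$, with scalars $c_\delta=1+o(\delta)$. If $x\ne0$, take $c_\delta$ from Lemma 3.1. The triangle inequality in $L^q$ gives
$$\big|\,\|w_\delta\|^{p-1}-\|y_\delta\|^{p-1}\big|\le(k\delta\|h\|)^{p-1}.$$
Since $\|y_\delta\|\to\|x\|>0$, it follows that $c_\delta=1+O(\delta^{p-1})=1+o(\delta)$. If $x=0$, then $0\in C$ and $w_\delta=\delta g$. By Lemma 3.1, some positive multiple of $g$ lies in $C$, so $c_\delta=1$ works for small $\delta$.

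At a point where $x\neq0$, the function $M^{-1}$ is smooth near the value $Mx$, so $w_\delta-y_\delta=O(\delta^{p-1})$. At a point where $x=0$, one has $w_\delta=\delta g$. Moreover, $|M^{-1}(a)-M^{-1}(b)|\le2|a-b|^{1/(p-1)}$, so $|w_\delta-y_\delta|\le2k\delta|h|$. By dominated convergence,
$$\frac{c_\delta w_\delta-x}{\delta}\longrightarrow d:=(z-x)1_{\{x\ne0\}}+g1_{\{x=0\}}\quad\text{in }L^p.$$

**Step 2**: To show that $u\in C$. By (3.1) and Step 1,
$$\int M(x-z_k)\,d\;d\mu\ge0.$$
The integrand vanishes where $x=z_k$. Where $x\ne z_k$ it is strictly negative, as the three possible cases show.

- Off $B$, with $x\ne0$, it equals $-|x-z|^p$.
- On $B$, with $x\ne0$, it equals $M(x)(z-x)$, and $xz<0$.
- Off $B$, with $x=0\ne z$, it equals $-M(z)g$. Here $zh\ge0$ or $|z|>k|h|$, so $g$ has the sign of $z$.

Therefore $z_k=x\in C$. As $k\to\infty$, $z_k\to u$ in $L^p$, and so $u\in C$.

**Step 3**: To prove (ii). Put $u'=z-u$. If $\|u\|\ge\|u'\|$, then $\|u\|\ge2^{-1/p}\|z\|\ge\|z\|/\kappa$, and Step 2 suffices.

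Otherwise, let $e=u/\|u\|$ and $e'=u'/\|u'\|$, which have disjoint supports. Step 2, applied with the same $h$, and convexity give
$$ae+be'\in C,\quad a\ge0,\quad 0\le b'\le b\quad\Longrightarrow\quad ae+b'e'\in C.\tag{3.2}$$
In particular, $\lambda:=\sup\{t:t(e+e')\in C\}\ge\|u\|>0$.

Suppose that $\lambda<\|z\|/\kappa$, and put $y=\lambda(e+e')\in C$. Since
$$\langle e+e',Jz\rangle=\|z\|^{2-p}\big(\|u\|^{p-1}+\|u'\|^{p-1}\big)\ge\|z\|,$$
one has
$$\|y\|^2=2^{2/p}\lambda^2<\theta\lambda\|z\|\le\theta\langle y,Jz\rangle.$$
Lemma 3.1 gives $\tau>0$ and $c>1$ with $c(ae+be')\in C$, where $a,b>0$ satisfy
$$a^{p-1}=\lambda^{p-1}+\tau\|u\|^{p-1},\qquad b^{p-1}=\lambda^{p-1}+\tau\|u'\|^{p-1}.$$
As $\lambda\le a\le b$, (3.2) gives $ca(e+e')\in C$, contrary to the definition of $\lambda$. Hence $t(e+e')\in C$ for some $t\ge\|z\|/\kappa$, and $te\in C$ by (3.2).

**Step 4**: Let $p<2$. Apply Steps 1–3 to $Jz$ and $Jh$ in $JC\subset L^q$. By (2.2), the truncation of $Jz$ is zero if $u=0$, and is a positive multiple of $Ju$ otherwise. Applying $J^{-1}$ completes the proof. □

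The next theorem determines which signs a convex retract realizes.

**Theorem 3.3.** *Let $\mu$ be a finite Borel measure on $[0,1]$, let $p\ne2$, and let $S\subset L^p$ be nonempty and countable. For a Borel sign function $\sigma$, the following are equivalent:*

(a) *$\operatorname{ret}S$ realizes $\sigma$;*

(b) *there is a Borel set $\Omega$ of full measure such that, for all $s,t\in\Omega$, some $g\in\operatorname{conv}S$ satisfies $\sigma(s)g(s)>0$ and $\sigma(t)g(t)>0$.*

*Proof.* **Step 1**: To show that (a) implies (b). Since $S_\infty$ is dense in $\operatorname{ret}S$, there are $h_n\in S_\infty$ with $\mu\{\sigma h_n\le0\}<2^{-n}$. By the Borel–Cantelli lemma, the set $\Omega$ of points at which $\sigma h_n>0$ for all large $n$ has full measure.

Suppose that (b) fails for some $s,t\in\Omega$. Then the convex cone generated by the vectors $(f(s),f(t))$, $f\in S$, misses the open quadrant containing $(\sigma(s),\sigma(t))$. Some linear form is therefore nonnegative on these vectors and negative on that quadrant. By Lemma 2.7, it is nonnegative at every $(h_n(s),h_n(t))$. This is impossible for large $n$.

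**Step 2**: To construct a majority operation. Put $\Gamma=\operatorname{cone}(\operatorname{ret}S)$. By Theorem 3.2, if $f,g,h\in\Gamma$, then
$$[f,g,h]:=f1_{\{fg\ge0\}}+g1_{\{gh\ge0\}}+h1_{\{hf\ge0\}}\in\Gamma.$$
Where $f>0$ and $g>0$, the first term is positive and the other two are nonnegative. By cyclic symmetry, $[f,g,h]$ is positive wherever two of its arguments are positive. Likewise, it is negative wherever two of them are negative.

**Step 3**: To show that (b) implies (a). Let $0<\varepsilon<\mu([0,1])$. By Lusin's theorem, there is a compact set $X\subset\Omega$ with $\mu(X^c)<\varepsilon$, such that $\sigma$ and all members of $S$ have continuous restrictions to $X$.

For $g\in\operatorname{conv}S$, the set $U_g=\{s\in X:\sigma(s)g(s)>0\}$ is open in $X$. By (b), the sets $U_g\times U_g$ cover $X\times X$. Using a Lebesgue number of this cover, partition $X$ into nonempty Borel sets $X_1,\dots,X_n$ so small that each $X_i\cup X_j$ lies in some $U_g$.

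It is claimed that, for each nonempty $I\subset\{1,\dots,n\}$, some $h_I\in\Gamma$ satisfies $\sigma h_I>0$ almost everywhere on $\bigcup_{i\in I}X_i$. This holds for $|I|\le2$. For $|I|\ge3$, choose distinct $i,j,k\in I$ and define inductively
$$h_I=[h_{I\setminus\{i\}},h_{I\setminus\{j\}},h_{I\setminus\{k\}}].$$
On each $X_l$ with $l\in I$, at least two of the arguments have the sign $\sigma$. The claim follows from Step 2.

For $I=\{1,\dots,n\}$, a positive multiple of $h_I$ lies in $\operatorname{ret}S$ and has the sign $\sigma$ almost everywhere on $X$. □

**Lemma 3.4.** *Let $C$ be a convex retract of $L^p$, $p\ne2$, which realizes every sign function, and let $x\in C$. Then:*

(i) *$gx\in C$ for every measurable $g$ with $0\le g\le1$;*

(ii) *$y\in C$ whenever $xy\ge0$ and $\|y\|\le\|x\|/\kappa$;*

(iii) *if $L^p$ is infinite dimensional, then $y\in C$ whenever $\|y\|\le\|x\|/\kappa^2$.*

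*Proof.* In Steps 1 and 2, let $p>2$.

**Step 1**: To prove (i). Given a measurable set $B$, choose a sign function $\sigma$ with $\sigma x\ge0$ on $B$ and $\sigma x\le0$ off $B$. For $h\in C$, the function $x1_{\{xh\ge0\}}$ lies in $C$ by Theorem 3.2, and it agrees with $1_Bx$ on $\{\sigma h>0\}$. Since $C$ is closed and realizes $\sigma$, it contains $1_Bx$. Finally, $g$ is the uniform limit of the averages $\frac1n\sum_{i=1}^n1_{\{g\ge i/n\}}$.

**Step 2**: To prove (ii). Assume that $x\ne0$. First let $v\in\operatorname{cone}C$ satisfy $xv\ge0$ and $\|v\|=\|x\|$. Define $e$ pointwise as whichever of $x$ and $v$ has the larger modulus. Since $e$ lies pointwise between $0$ and $x+v$, (i) gives $e\in\operatorname{cone}C$. Also,
$$\|e\|^2\le2^{2/p}\|x\|^2,\qquad\langle e,Jx\rangle\ge\|x\|^2.$$
Put $\lambda=\sup\{t:te\in C\}>0$. If $\lambda<1/\kappa$, then $\|\lambda e\|^2<\theta\langle\lambda e,Jx\rangle$. Lemma 3.1 then gives $c>1$ and $\tau>0$ with
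$$cw\in C,\qquad w=M^{-1}\big(M(\lambda e)+\tau Mx\big).$$
The function $\lambda e$ lies pointwise between $0$ and $w$, so $c\lambda e\in C$ by (i), a contradiction. Hence $e/\kappa\in C$, and $v/\kappa\in C$ by (i).

Next, $\operatorname{cone}C$ is dense. Otherwise some nonzero $\ell\in L^q$ satisfies $\int\ell h\,d\mu\le0$ for all $h\in C$. By (i), $\ell h\le0$ for each $h\in C$. Then $C$ cannot realize a sign function that agrees with $\operatorname{sgn}\ell$ on $\{\ell\ne0\}$.

Now let $y\ne0$ be as in (ii), and choose $v_n\in\operatorname{cone}C$ with $v_n\to y$. Replacing $v_n$ by $v_n1_{\{xv_n\ge0\}}$ keeps it in $\operatorname{cone}C$ and does not increase $|v_n-y|$. Hence $\|x\|v_n/(\kappa\|v_n\|)\in C$ for large $n$. Passing to the limit and using $0\in C$ gives $y\in C$.

**Step 3**: Let $p<2$. The set $JC\subset L^q$ realizes every sign function, so it satisfies (i) and (ii). Property (ii) passes to $C$ because $J$ preserves norms and signs. The scalar factor in the formula (2.2) for $J(1_Bx)$ is at most one, so $J(1_Bx)\in JC$. Thus $1_Bx\in C$, and (i) follows as in Step 1.

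**Step 4**: To prove (iii). There are sets $B_n$ with $0<\mu(B_n)\to0$. Choose $u_n$ supported in $B_n$, with $xu_n\ge0$ and $\|u_n\|=\|x\|/\kappa$. By (ii), $u_n\in C$. By (ii) applied to $u_n$, $1_{B_n^c}y\in C$. Now let $n\to\infty$. □

The main result can now be stated. It applies to every convex retract of the space, by taking $S$ to be a countable dense subset of that retract.

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$, and let $\mu$ be a finite Borel measure on $[0,1]$ for which $L^p(\mu)$ is infinite dimensional. Let $S\subset L^p$ be nonempty and countable, and put $C=\operatorname{ret}S$. The following are equivalent:*

(a) *$S$ is separating;*

(b) *$C$ realizes every sign function;*

(c) *$0$ is an interior point of $C$;*

(d) *$\operatorname{cone}C$ is dense in $L^p$.*

*When these hold,*
$$\{y:\|y\|\le\|x\|/\kappa^2\}\subset C\qquad\text{for every }x\in C.\tag{3.3}$$

*Proof.* By Theorem 3.3, (a) implies (b). If (b) holds, then $C\ne\{0\}$, and Lemma 3.4(iii) gives (3.3) and (c). Clearly (c) implies (d). Under (d), each sign function is a norm limit of elements of $\operatorname{cone}C$, which gives (b).

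It remains to show that (c) implies (a). Write $\iota(t)=t$. For some $\varepsilon>0$, the four functions $\pm\varepsilon$ and $\pm\varepsilon\iota$ lie in $C$. On a common Borel set $\Omega$ of full measure, each of them is the pointwise limit of a sequence from $S_\infty$. Suppose that (2.3) holds for distinct $s,t\in\Omega$. By Lemma 2.7, it holds for these four functions. Thus $a+b=0$ and $as+bt=0$, so $a=b=0$. □

**Theorem 3.6.** *Let $p\ne2$ and $\dim L^p\ge2$. The constant $\kappa$ cannot be decreased in Theorem 3.2(ii) or in Lemma 3.4(ii). If $L^p$ is infinite dimensional and $\mu$ has an atom, as for $\ell^p$, then $\kappa^2$ cannot be decreased in (3.3).*

*Proof.* By duality, assume that $p>2$.

**Step 1**: To construct a planar example. For $a,b\ge0$, not both zero, put
$$j(a,b)=(a^*,b^*)=(a^p+b^p)^{2/p-1}(a^{p-1},b^{p-1}),$$
and let $j(0,0)=(0,0)$. The inverse of $j$ is given by the same formula with $q$ in place of $p$. With $\gamma=p/(p-2)$, define
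$$N(a,b)=\begin{cases}b,&a\le b,\\ (a^*+\gamma b^*)/\kappa,&a\ge b,\end{cases}\qquad N^*=N\circ j^{-1}.$$
The two formulas agree on the diagonal, because $2^{2/p-1}(1+\gamma)=\kappa$. Both functions are continuous and positively homogeneous, and
$$N(a,0)=N^*(a,0)=a/\kappa,\qquad N(0,b)=N^*(0,b)=b.\tag{3.4}$$
It is claimed that both are convex and nondecreasing in each variable.

Put $\psi(t)=N(1,t)$. For $t\ge1$, $\psi(t)=t$. For $0<t<1$,
$$\begin{aligned}\kappa\psi(t)&=(1+\gamma t^{p-1})(1+t^p)^{2/p-1},\\ \kappa\psi'(t)&=t^{p-2}(1+t^p)^{2/p-2}\big(\gamma(p-1)-(p-2)t+\gamma t^p\big),\\ \kappa\psi''(t)&=(p-1)(p-2)\,t^{p-3}(1+t^p)^{2/p-3}(\gamma-t)(1-t^p)>0.\end{aligned}$$
Also $\psi'(0+)=0$ and $\psi'(1-)=1$. Thus $\psi$ is convex and nondecreasing.

Put $\chi(t)=N^*(t,1)$. For $t\ge1$, $\chi(t)=(t+\gamma)/\kappa$. For $0<t<1$,
$$\chi(t)=(1+t^q)^{2/q-1},\qquad\chi'(t)=\theta\Big(\frac{t^q}{(1+t^q)^2}\Big)^{1/p}.$$
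This derivative increases from $0$ to $1/\kappa$. Thus $\chi$ is convex and nondecreasing.

It follows that $N(a,b)=a\psi(b/a)$ and $N^*(a,b)=b\chi(a/b)$ are convex. The first is nondecreasing in $b$, and the second in $a$. Monotonicity in the remaining variables follows from convexity and continuity, since $N(\cdot,b)$ is constant on $[0,b]$ and $N^*(a,\cdot)$ is increasing on $[0,a]$.

**Step 2**: To show that $\kappa$ is optimal. Choose $B$ such that $B$ and $B^c$ have positive measure, and put
$$C=\{x:N(\|1_Bx\|,\|1_{B^c}x\|)\le1\}.$$
By (2.2),
$$(\|1_BJx\|_q,\|1_{B^c}Jx\|_q)=j(\|1_Bx\|,\|1_{B^c}x\|).$$
So $JC$ is given by the same formula as $C$, with $N^*$ in place of $N$. By Step 1, $C$ is a convex retract. It is a symmetric neighbourhood of $0$, so it realizes every sign function.

Take unit vectors $e'$ and $e$ supported in $B$ and $B^c$, respectively. By (3.4), $\kappa e'\in C$, while $te\notin C$ for $t>1$. This settles Lemma 3.4(ii). For Theorem 3.2(ii), let $0<\lambda<\kappa$. For small $\varepsilon>0$, both $z=\lambda e'+\varepsilon e$ and $h=-\lambda e'+\varepsilon e$ lie in $C$. Here $\|z\|\ge\lambda$, and the truncation is $\varepsilon e$, whose multiples in $C$ have norm at most one.

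**Step 3**: To show that $\kappa^2$ is optimal. Let $B$ be an atom, and let $C'$ consist of the $x$ for which
$$\max\Big\{N(\|1_{B^c}x\|,\|1_Bx^-\|),\ \kappa^{-1}N(\|1_Bx^+\|,\|1_{B^c}x\|)\Big\}\le1.$$
This is a closed convex neighbourhood of $0$. By (3.4) and monotonicity, the maximum is the first entry when $x\le0$ on $B$, and the second when $x\ge0$ on $B$. The same holds for $N^*$. Hence $JC'$ is given by the same formula with $N^*$, and is convex. For $e=1_B/\|1_B\|$, one has $te\in C'$ exactly when $-1\le t\le\kappa^2$. □

The following results can be deduced from these theorems. The first shows that Mazur's theorem on the compactness of closed convex hulls fails for convex retracts, already for two points. As before, $\iota(t)=t$.

**Corollary 3.7.** *In $L^p[0,1]$, $p\neq2$, the following hold.*

(i) *For every $\varepsilon>0$, each convex retract containing $1$, $-1+\varepsilon\iota$ and $-1-\varepsilon\iota$ contains the ball of radius $\kappa^{-2}$ about $0$. For no two functions $f,g$ does $\operatorname{ret}\{f,g\}$ contain a ball about $0$.*

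(ii) *No compact convex retract contains both $-\iota$ and $1-\iota$.*

(iii) *Every finite set of nonnegative functions lies in a compact convex retract.*

*Proof.* (i) At distinct points $s,t$, the three functions give vectors that span $\mathbb R^2$ and have zero sum with the weights $2,1,1$. So they generate $\mathbb R^2$ as a convex cone. Two vectors never do. Apply Theorem 3.5.

(ii) A convex retract containing both functions contains $h=\lambda-\iota$ for $0<\lambda<1$. By Theorem 3.2(ii) with $z=1-\iota$, it contains a function supported in $[0,\lambda]$ of norm at least $\|z\|/\kappa$. As $\lambda\to0$, these functions have no convergent subsequence.

(iii) By duality, let $p>2$. Let $f_1,\dots,f_n\ge0$ be the nonzero members of the set. Let $\Gamma$ consist of the functions $\Phi(f_1,\dots,f_n)$, where $\Phi:[0,\infty)^n\to[0,\infty)$ is sublinear and nondecreasing in each variable. Then $\Gamma$ is a convex cone, and so is $J\Gamma$, by Minkowski's inequality with exponent $p-1$.

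Let $C$ be the intersection of $\Gamma$ with a closed ball about $0$ containing the $f_i$. Both $C$ and $JC$ are convex. For the unit coordinate vectors $e_i$,
$$\Phi(e_i)f_i\le\Phi(f_1,\dots,f_n),\qquad|\Phi(a)-\Phi(b)|\le\sum_i\Phi(e_i)|a_i-b_i|.$$
So the functions $\Phi$ that represent members of $C$ are uniformly Lipschitz. The Arzelà–Ascoli theorem and dominated convergence show that $C$ is compact. □

For $\varepsilon=0$, the convex hull of the functions in (i) is the segment from $-1$ to $1$, which is itself a convex retract. An arbitrarily small perturbation thus forces a ball of fixed radius.

**Corollary 3.8.** *Let $C=-C$ be a convex retract of $L^p$, $p\ne2$, and let $Y$ be its closed linear span. Then $Y$ is the range of a contractive linear projection, and*
$$\{y\in Y:\|y\|\le\|x\|/(2\kappa)\}\subset C\qquad(x\in C).$$
*In particular, every compact symmetric convex retract is finite dimensional.*

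*Proof.* Assume that $C\ne\{0\}$. By symmetry, $Y=\overline{\operatorname{cone}C}$, and $JY=\overline{\operatorname{cone}JC}$ is a subspace. Lemma 2.4 gives the projection and identifies $Y$ with some $L^p(\nu)$.

The duality mapping of $Y$ is $y\mapsto Jy|_Y$, so $C$ is a convex retract of $L^p(\nu)$. Its cone is dense there, so it realizes every sign function. If $\|y\|\le\|x\|/(2\kappa)$, then Lemma 3.4(ii), applied in $L^p(\nu)$ to $x$ and $-x$, shows that $2y1_{\{xy\ge0\}}$ and $2y1_{\{xy<0\}}$ lie in $C$. Their midpoint is $y$. □

**Corollary 3.9.** *Let $p\ne2$. In the complete space of nonempty compact convex subsets of $L^p[0,1]$ with the Hausdorff metric, those containing a separating set form a dense $G_\delta$.*

*Proof.* By Theorem 3.5, $F$ contains a separating set exactly when $\operatorname{cone}(\operatorname{ret}F)$ meets each member $V$ of a countable base of nonempty open sets. For fixed $V$, this is an open condition on $F$. Indeed, $F_\infty$ is dense in $\operatorname{ret}F$, and each of its elements depends continuously on finitely many points of $F$.

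For density, fix $f\in F$, and let $S$ consist of the functions $f+n(\pm1_I\pm1_{I'})$. Here $n\ge n_0$, and $I,I'$ are distinct half-open dyadic intervals of length $2^{-n}$. At any two distinct points of $[0,1)$, the members of $S$ take all four pairs of strict signs. So $S$ is separating. For each $n$ there are finitely many perturbations, and they have norm $n2^{(1-n)/p}\to0$. Hence $\overline{\operatorname{conv}}(F\cup S)$ is compact and tends to $F$ as $n_0\to\infty$. □

The lower bound for hybrid algorithms is as follows.

**Corollary 3.10.** *Let $L^p$ be as in Theorem 3.5. Let $F$ be a compact convex set containing a separating set, and put $\rho=\max_{f\in F}\|f\|$. The following hold for (1.2), however the convex retracts $C_n\supset F$ are chosen.*

(i) *Each $x_{n+1}$ lies pointwise between $0$ and $x$.*

(ii) *If $\|x\|\le\rho/\kappa^2$, then $x_{n+1}=x$ for all $n$.*

(iii) *For each $\varepsilon>0$ there is a starting point $x$, independent of the $C_n$, such that $\|x\|=\rho/\kappa$ and*
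$$\operatorname{dist}(x_{n+1},F)\ge\rho/\kappa-\varepsilon\qquad\text{for all }n.$$

*Proof.* By Theorem 3.5, $C_n$ and $JC_n$ realize every sign function, so Lemma 3.4 applies to both.

(i) Put $y=R_{C_n}x$. For each measurable $B$, $1_{B^c}Jy\in JC_n$, and Lemma 2.2 gives $\int_B(x-y)Jy\,d\mu\ge0$. Hence $(x-y)y\ge0$, which is the assertion.

(ii) By Lemma 3.4(iii), $x\in C_n$.

(iii) Choose $f\in F$ with $\|f\|=\rho$. By compactness, there is a set $B$ of positive measure with $\|1_Bg\|\le\varepsilon$ for all $g\in F$. Take $x$ supported in $B$, with $xf\ge0$ and $\|x\|=\rho/\kappa$. By Lemma 3.4(ii), $x\in C_n$, so $x_{n+1}=x$. Finally, $\|x-g\|\ge\|x-1_Bg\|\ge\rho/\kappa-\varepsilon$ for all $g\in F$. □

Each such $F$ is a solution set allowed in [1, Theorem 3.2]. Take $K=E=L^p$, let $T$ be the identity, and let $A$ be the subdifferential of the indicator function of $F$. If $x\notin F$ and $\beta_1<1$, then $K_1\cap Q_1$ in (1.1) is a closed half-space containing $F$. By (3.3), the only unbounded convex retract containing $F$ is $L^p$, so $x_2$ is undefined. Corollary 3.10 shows that no other choice of convex retracts containing $F$ repairs the method.

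## 4. Conclusion

In a Hilbert space, every closed convex solution set is a convex retract. In $L^p[0,1]$ and $\ell^p$ with $p\ne2$, a convex retract either contains a ball about the origin of radius proportional to the norm of each of its elements, or is constrained by two-point inequalities that no null set removes. In $L^p[0,1]$, the first alternative is forced by suitable arbitrarily thin triangles and by typical compact convex sets. For such solution sets, no scheme of the form (1.2) converges to a solution from every starting point. The methods of [6, 7, 8], which need only one of the two kinds of convexity, are not affected.

The constant $\kappa$ is optimal. It equals $3/\sqrt2$ for $p=4$ and is asymptotic to $2/|p-2|$ as $p\to2$. Optimality of $\kappa^2$ in (3.3) is asserted only when $\mu$ has an atom. For retracts that satisfy two-point inequalities, Theorem 3.3 determines the signs they realize, but a full classification is not claimed.
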